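# The Maximum-weight Stable Matching Problem: Duality without Bipartiteness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Ding, Hu and Zang proved that the Rothblum system of a preference system is totally dual integral exactly when its phase-1 graph is bipartite. In that case they computed a maximum-weight stable matching and a minimum-cost stable cover (an integral dual solution) in $O(m^2\log m)$ time, where $m$ is the number of edges. For arbitrary simple graphs with strict preferences and integral weights, we prove a min-max formula for the minimum cost of a stable cover, find an optimal cover in the same time, and determine the worst-case dual integrality gap. We also show that, for each individual weight function, an integral primal optimum forces an integral dual optimum. Finally, for systems that have a stable matching, we prove that the Rothblum system strengthened by clique inequalities is totally dual integral if and only if it describes the stable matching polytope, if and only if that polytope is 2-level, if and only if the conflict graph of the stable edges is perfect. The maximum-weight problem is solvable in polynomial time on this class.

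**MSC subject classification.** 90C10, 90C27, 90C57.

**Key words.** Stable matching, stable cover, min-max relation, total dual integrality, perfect graph.

## 1 Introduction

Throughout, $G=(V,E)$ is a simple graph with $m$ edges and no isolated vertices. A *preference system* $(G,\prec)$ assigns to each vertex $v$ a strict linear order $\prec_v$ on the set $\delta(v)$ of incident edges, with better edges first. An edge $e$ *dominates* $f$ if $e\preceq_v f$ at a common end $v$. We write $\varphi(e)$ for the set of edges dominating $e$, and $\psi(e)$ for the set of edges that $e$ dominates. A matching is *stable* if it meets every $\varphi(e)$.

Stable matchings always exist in bipartite graphs (Gale and Shapley [11]), and Irving's two-phase algorithm [16] decides their existence in general. The *maximum-weight stable matching problem* (MWSMP) asks for a heaviest one under a given $w\in\mathbb Z^E$. It is NP-hard (Feder [9]).

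The *Rothblum system* $\pi(G,\prec)$ is
$$x(\delta(v))\le 1\ \ (v\in V),\qquad x(\varphi(e))\ge 1\ \ (e\in E),\qquad x(e)\ge0\ \ (e\in E).$$
Its solution set is denoted by $FSM(G,\prec)$. Its integral solutions are the incidence vectors of stable matchings, and their convex hull is $SM(G,\prec)$. The dual of maximizing $w^Tx$ over $FSM(G,\prec)$ is to minimize the *cost* $y(V)-z(E)$ subject to
$$y(u)+y(v)-z(\psi(uv))\ge w(uv)\ \ (uv\in E),\qquad y\in\mathbb R_+^V,\ z\in\mathbb R_+^E .$$
An integral dual solution is a *stable cover*.

Let $\nu(w)$ be the maximum weight of a stable matching ($-\infty$ if there is none), $\tau^*(w)$ the linear programming optimum, and $\tau(w)$ the minimum cost of a stable cover. Then $\nu(w)\le\tau^*(w)\le\tau(w)$. A linear system is *totally dual integral* (TDI) if the dual has an integral optimal solution for every integral objective with finite optimum. For $\pi(G,\prec)$ this says that $\tau=\tau^*$.

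For bipartite $G$, Rothblum [19] proved that $FSM(G,\prec)=SM(G,\prec)$, and Király and Pap [17] proved that $\pi(G,\prec)$ is TDI. In general the vertices of $FSM(G,\prec)$ are half-integral [1].

For a half-integral $x\in FSM(G,\prec)$, let $G_x$ be the graph formed by the edges $f$ such that, at each end $v$ of $f$, there are edges $e,e'$ in the support of $x$ with $e\preceq_v f\preceq_v e'$. Half-integral points correspond to the *semistable partitions* $\mathcal C$ of [4], where $G_x$ is called $G_{\mathcal C}$.

**Theorem 1.1** (Chen–Ding–Hu–Zang [4]) *For a preference system $(G,\prec)$, the following are equivalent:*

- (i) *the graph left by the first phase of Irving's algorithm is bipartite;*
- (ii) *$G_x$ is bipartite for every half-integral $x\in FSM(G,\prec)$;*
- (iii) *$SM(G,\prec)=FSM(G,\prec)$;*
- (iv) *$\pi(G,\prec)$ is TDI.*

*Under these conditions, a maximum-weight stable matching and a minimum-cost stable cover can be found in $O(m^2\log m)$ time.*

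**Theorem 1.2** (Chen–Ding–Hu–Zang [4]) *For every $(G,\prec)$ and $w\in\mathbb Z^E$, the dual program has a half-integral optimal solution, computable in $O(m^2\log m)$ time.*

Later work enlarged the class on which the MWSMP is tractable. Farczadi and Guričanová [8] treated *bipartite reducible* systems, which have the same stable matchings as some bipartite subgraph. Cheng and Rosenbaum [5] gave a $2^{O(k)}|V|^{O(1)}$ algorithm, where $k$ is the *minimum crossing distance* of the rotation poset. On the dual side, Barbato and Lancini [3] strengthened the Király–Pap theorem to box-total dual integrality, still for bipartite graphs. None of these results determines $\tau(w)$ once the conditions of Theorem 1.1 fail.

Our main result does so. For a component $K$ of $G_x$, put $w_x(K)=\sum_{e\in E(K)}w(e)x(e)$.

**Theorem 1.3** *For every preference system $(G,\prec)$ and every $w\in\mathbb Z^E$,*
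$$\tau(w)=\max_x\ \sum_K\lceil w_x(K)\rceil, \tag{1.1}$$
*where $x$ ranges over the half-integral points of $FSM(G,\prec)$ and $K$ over the components of $G_x$. A minimum-cost stable cover can be found in $O(m^2\log m)$ time, and a maximizing $x$ in $O(m^3\log m)$ time.*

Let $\kappa=\kappa(G,\prec)$ be the largest number of nonbipartite components in any of the graphs $G_x$.

**Theorem 1.4** *Let $(G,\prec)$ be a preference system.*

- (i) *$\max\{\tau(w)-\tau^*(w):w\in\mathbb Z^E\}=\kappa/2$.*
- (ii) *If a stable matching exists, then $\tau(w)-\tau^*(w)\le\tau^*(w)-\nu(w)$ for every $w\in\mathbb Z^E$. In particular, $\nu(w)=\tau^*(w)$ implies $\nu(w)=\tau(w)$.*
- (iii) *Given $w\in\mathbb Z^E$, one can decide in $O(m^2\log m)$ time whether $\nu(w)=\tau^*(w)$, and if so find a maximum-weight stable matching.*

Formula (1.1) is related to Theorem 1.1 as the Tutte–Berge formula is to König's theorem: a parity correction replaces the bipartiteness assumption. The equivalence of (ii) and (iv) in Theorem 1.1 is the case $\kappa=0$ of Theorem 1.4(i). The implication from (iii) to (iv), and the algorithm, now hold for one weight function at a time. Our inequality in (ii) is an analogue of the classical fact that the fractional vertex cover number is at most the average of the matching number and the vertex cover number (see [18]).

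The next case after $\kappa=0$ is already hard to recognize.

**Corollary 1.5** *We have $\tau(w)=\lceil\tau^*(w)\rceil$ for all $w\in\mathbb Z^E$ if and only if $\kappa\le1$. Deciding whether a preference system has this property is coNP-complete.*

To solve the MWSMP for all weights on a larger class, we strengthen the Rothblum system. Let $E_s$ be the set of *stable edges*, those lying in some stable matching. The *conflict graph* $\Gamma$ has vertex set $E_s$, and two stable edges are adjacent if no stable matching contains both. Let $\sigma(G,\prec)$ consist of $\pi(G,\prec)$ together with
$$x(e)\le0\ \ (e\in E-E_s),\qquad x(Q)\le1\ \ (Q\text{ a clique of }\Gamma).$$
A polytope is *2-level* if it can be described by affine inequalities $g(x)\ge0$ in which every $g$ takes values in $\{0,1\}$ at the vertices.

**Theorem 1.6** *Let $(G,\prec)$ have a stable matching. Then the following are equivalent:*

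- (i) *$\Gamma$ is perfect;*
- (ii) *$\sigma(G,\prec)$ is TDI;*
- (iii) *$\sigma(G,\prec)$ describes $SM(G,\prec)$;*
- (iv) *$SM(G,\prec)$ is 2-level.*

*These conditions can be tested in polynomial time. When they hold, a maximum-weight stable matching and an integral optimal dual solution for $\sigma(G,\prec)$ can be found in polynomial time for every $w\in\mathbb Z^E$.*

This class properly contains the bipartite reducible systems. It also contains systems whose crossing distance is linear in $|V|$, for which the bound of [5] is exponential (see the end of Section 3). It does not contain all systems of bounded crossing distance, and its algorithm uses the ellipsoid method. By (iv), no system whose slacks at stable matchings are all 0 or 1, as Rothblum's are, can describe $SM(G,\prec)$ outside this class.

For bipartite $G$, Aprile, Cevallos and Faenza [2] studied $SM(G,\prec)$ as a 2-level polytope, and Fleiner, Frank and Király [10] derived a TDI description from Dilworth's theorem. The closest general precedent for Theorem 1.6 is Sewell's proof [21] of the Johnson–Padberg conjectures on perfect bidirected graphs.

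## 2 Preliminaries

For $e\in\delta(v)$, let $B(v,e)$ and $W(v,e)$ be the sets of edges at $v$ that are strictly better and strictly worse than $e$. For $e=uv$ we have the identity
$$x(\varphi(e))=x(\delta(u))+x(\delta(v))-x(e)-x(W(u,e))-x(W(v,e)). \tag{2.1}$$

Let $F$ be the set of edges that are positive in some point of $FSM(G,\prec)$, and let $V^1$ be the set of their ends. An edge outside $F$ is *interior* if, at each of its ends, it is both preceded and followed by an edge of $F$. Our first lemma is essentially due to Abeledo and Rothblum [1].

**Lemma 2.1** *The polytope $FSM(G,\prec)$ is nonempty, and $F$ can be found in $O(m^2)$ time. Moreover:*

- (i) *Every $x\in FSM(G,\prec)$ satisfies $x(\delta(v))=1$ for $v\in V^1$, and $x(\varphi(e))=1$ for $e\in F$.*
- (ii) *If $e=uv\in F$, then $x(W(u,e))=x(B(v,e))$ for every $x\in FSM(G,\prec)$. Hence $e$ is last in $\delta(u)\cap F$ if and only if it is first in $\delta(v)\cap F$.*
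- (iii) *An edge outside $F$ is either interior, or follows all of $\delta(v)\cap F$ at an end $v\in V^1$.*

**Proof.** Form the bipartite double of $(G,\prec)$, with vertices $\bar v,\hat v$ for $v\in V$, edges $\bar u\hat v,\hat u\bar v$ for $uv\in E$, and inherited preferences. Averaging over the two copies of each edge turns a stable matching of the double into a point of $FSM(G,\prec)$. Conversely, duplicating a point of $FSM(G,\prec)$ gives a convex combination of stable matchings of the double, by [19]. So $FSM(G,\prec)\neq\emptyset$, and $F$ is the projection of the stable edges of the double. These can be listed in $O(m^2)$ time [15].

For $x,x'\in FSM(G,\prec)$, expanding the products gives
$$\sum_v x(\delta(v))x'(\delta(v))=\sum_e\big[x'(e)x(\varphi(e))+x(e)x'(\varphi(e))\big]\ge\sum_v\frac{x(\delta(v))+x'(\delta(v))}2 .$$
For $a,a'\in[0,1]$ we have $aa'\le(a+a')/2$, with equality only if $a=a'\in\{0,1\}$. Thus $x(\delta(v))=x'(\delta(v))\in\{0,1\}$ for all $v$, and $x(\varphi(e))=1$ whenever $x'(e)>0$. This proves (i). The equation in (ii) follows from $1=x(\varphi(e))=x(B(v,e))+1-x(W(u,e))$.

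Now take a point $x$ with support exactly $F$. It gives the rest of (ii). If $f=uv\notin F$ fails the second alternative in (iii), then $x(B(u,f))$ and $x(B(v,f))$ are both less than 1. Their sum is at least 1, so both are positive and $f$ is interior. ■

Given a half-integral $x\in FSM(G,\prec)$, call $e$ a *half edge* if $x(e)=1/2$, and call its ends *fractional*. By Lemma 2.1(i), a fractional vertex $v$ lies on exactly two half edges, which we denote by $e_v^+\prec_v e_v^-$. All support edges belong to $G_x$. Each edge of value 1 is a component by itself, and all vertices of the other components are fractional.

**Lemma 2.2** *Let $x\in FSM(G,\prec)$ be half-integral, and let $f=uv\in E$.*

- (i) *If $f$ is a half edge, then $f=e_u^+=e_v^-$ or $f=e_u^-=e_v^+$.*
- (ii) *If $f\in E(G_x)$ and $x(f)=0$, then the support edges in $\varphi(f)$ are exactly $e_u^+$ and $e_v^+$.*
- (iii) *If $f\notin E(G_x)$, then $x(B(u,f))=1$ or $x(B(v,f))=1$.*

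**Proof.** For a half edge, Lemma 2.1(i) gives $x(B(u,f))+x(B(v,f))=1/2$, which is (i). If $x(f)=0$, these two terms lie in $\{0,1/2,1\}$ and sum to at least 1. Both equal $1/2$ exactly when $f\in E(G_x)$. This gives (ii) and (iii). ■

We next express stable covers as identities between affine functions. The *slack functions* of $\pi(G,\prec)$ are $1-x(\delta(v))$, $x(\varphi(e))-1$ and $x(e)$. Call an affine function on $\mathbb R^E$ *derivable* if it is a nonnegative integral combination of them. With $s(uv)=y(u)+y(v)-z(\psi(uv))-w(uv)$, we have identically
$$y(V)-z(E)-w^Tx=\sum_v y(v)\big(1-x(\delta(v))\big)+\sum_e z(e)\big(x(\varphi(e))-1\big)+\sum_e s(e)x(e). \tag{2.2}$$
So stable covers of cost $\beta$ correspond to derivations of $\beta-w^Tx$.

Call a function *null* if it is an integral combination, with arbitrary signs, of
$$1-x(\delta(v))\ \ (v\in V^1),\qquad x(\varphi(e))-1\ \ (e\in F),\qquad x(e)\ \ (e\notin F). \tag{2.3}$$
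Null functions vanish on $FSM(G,\prec)$. We write $g\equiv g'$ when $g-g'$ is null. The following lemma extends the argument of [4, Lemma 3.3], which is credited there to a referee.

**Lemma 2.3** *Every null function is derivable. Given its coefficients in (2.3), a derivation can be found in $O(m^2\log m)$ time.*

**Proof.** Let $g_1,g_2,\dots$ be the functions (2.3), and let $h$ be their sum. Then $h$ has integral coefficients and maximum 0 over $FSM(G,\prec)$. Apply Theorem 1.2 to its linear part and double (2.2). This yields a derivation of $-2h$. If $a=\max_j|a_j|$, then
$$\sum_j a_jg_j=a(-2h)+\sum_j(2a+a_j)g_j,$$
which is derivable. ■

Encodings of stable matchings by two-variable constraints go back to Gusfield (see [15]) and Feder [9]. We need an encoding that also respects integral dual solutions.

An *incidence* is a pair $(u,e)$ with $e\in\delta(u)\cap F$. It is *terminal* if $e$ is last in $\delta(u)\cap F$. Put $q_{(u,e)}(x)=x(W(u,e))$. Let $L$ be the loopless multigraph whose set $U$ of *nodes* consists of the nonterminal incidences, with the following *links*.

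- **(L1)** For $e=uv\in F$, link $(u,e)$ and $(v,e)$ if both are in $U$.
- **(L2)** If $e'=uv'$ immediately follows $e$ in $\delta(u)\cap F$, link $(u,e)$ and $(v',e')$. These links are called *rigid*.
- **(L3)** For each interior edge $f=uv$, link $(u,g_u)$ and $(v,g_v)$, where $g_u$ and $g_v$ are the last edges of $F$ preceding $f$ at $u$ and at $v$.

By Lemma 2.1(ii), both ends of a rigid link are in $U$. The same statement shows that each node $(u,uv)$ lies on exactly two rigid links. One comes from the successor of $uv$ at $u$, and the other from its predecessor at $v$. So there are exactly $|U|\le2m$ rigid links, and $O(m)$ links in all. Set
$$P=\{t\in\mathbb R_+^U:\ t_i+t_j\le1\text{ for every link }ij,\text{ with equality if }ij\text{ is rigid}\},$$
and put $t_i=0$ for terminal incidences $i$.

**Lemma 2.4**

- (i) *We have $x(e)\equiv1-q_{(u,e)}-q_{(v,e)}$ for $e=uv\in F$, and $q_i\equiv0$ for terminal $i$.*
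- (ii) *Each $q_i$ is derivable. For each link $ij$, the function $1-q_i-q_j$ is derivable, and it is null if $ij$ is rigid.*
- (iii) *The map $x\mapsto(q_i(x))_{i\in U}$ is a bijection from $FSM(G,\prec)$ onto $P$. Its inverse is*
$$x(e)=1-t_{(u,e)}-t_{(v,e)}\ \ (e=uv\in F),\qquad x(e)=0\ \ (e\notin F). \tag{2.4}$$

*In particular, both maps preserve integrality and half-integrality.*

**Proof.** Part (i) follows from (2.1) and the definitions.

Each $q_i$ is a sum of slack functions $x(e)$. For a link of type (L1), $1-q_i-q_j\equiv x(e)$. For type (L2), $q_{(u,e)}\equiv x(e')+q_{(u,e')}\equiv1-q_{(v',e')}$. For type (L3), (2.1) gives $1-q_i-q_j\equiv x(\varphi(f))-1$. Now (ii) follows from Lemma 2.3.

By (i) and (ii), the map in (iii) sends $FSM(G,\prec)$ into $P$, and (2.4) recovers $x$ from its image. Conversely, let $t\in P$ and define $x$ by (2.4). Then $x\ge0$, by (L1) and $t\le\mathbf 1$.

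Let $e_1\prec_u\dots\prec_u e_d$ be the edges of $F$ at $u\in V^1$. Lemma 2.1(ii) gives $x(e_1)=1-t_{(u,e_1)}$, and the rigid links give $x(e_{k+1})=t_{(u,e_k)}-t_{(u,e_{k+1})}$. Since $t_{(u,e_d)}=0$, we obtain $x(\delta(u))=1$ and $q_{(u,e_k)}(x)=t_{(u,e_k)}$.

By (2.1), we now have $x(\varphi(f))=1$ for $f\in F$. For interior $f$, (2.1) and (L3) give $x(\varphi(f))\ge1$. Lemma 2.1(iii) covers the remaining edges. ■

For a positive integral vector $b$ on $U$, a *$b$-matching* assigns nonnegative integers to the links, with total at most $b_i$ at each node $i$. Its *size* is the sum of these integers.

**Theorem 2.5** (Tutte; see [20, Chapter 31]) *The maximum size of a $b$-matching in $L$ is*
$$\min_{X\subseteq U}\Big(b(X)+\sum_Y\lfloor b(Y)/2\rfloor\Big),$$
*where $Y$ ranges over the components of $L-X$ with at least two nodes.*

By Goldberg and Karzanov [12], a maximum $b$-matching in $L$ can be found in the time of one maximum flow computation plus $O(m^2)$, hence in $O(m^2\log m)$ time.

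A minimizing $X$ takes $|U|$ further such computations. Let $D$ be the set of nodes $i$ for which lowering $b_i$ by one leaves the maximum unchanged. Then the neighbors of $D$ outside $D$ form a minimizing set. This is the Gallai–Edmonds theorem [18], applied after replacing each node $i$ by $b_i$ nonadjacent copies.

Our last tool is needed only for Theorem 1.6. Suppose that the set $\mathcal M$ of stable matchings is nonempty. For $S\subseteq E$, let $[S]$ be the set of stable matchings meeting $S$, and write $[e]$ for $[\{e\}]$.

A *halfspace* is a set $[S]$, where $S$ is a possibly empty initial or final segment of $\delta(v)$ for some $v\in V^1$. The complement of a halfspace in $\mathcal M$ is a halfspace. Every edge $e$ has an end in $V^1$. Taking the initial segment ending in $e$ and the final segment starting with $e$ at that end, we can write
$$[e]=A\cap A',\quad\text{where }A,A'\text{ are halfspaces and }A\cup A'=\mathcal M. \tag{2.5}$$

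**Lemma 2.6** *Pairwise intersecting nonempty halfspaces have a common member. Consequently, the independent sets of $\Gamma$ are exactly the subsets of stable matchings.*

**Proof.** We use the median construction of Teo and Sethuraman [23]. Let $x$ be the average of three stable matchings, and give each $v\in V^1$ the middle one of its three edges. This is the edge $e$ with $x(B(v,e))<1/2$ and $x(W(v,e))<1/2$. By Lemma 2.1(ii), the condition is the same at both ends of $e$, so we obtain a matching $M$.

An edge $f$ not dominated by $M$ would satisfy $x(B(v,f))+x(f)<1/2$ at both ends, contrary to $x(\varphi(f))\ge1$. So $M$ is stable. It lies in every halfspace that contains two of the three matchings.

Now use induction on the number $k\ge3$ of halfspaces. For $j=1,2,3$, choose a stable matching lying in all of them except possibly the $j$th. The median lies in all $k$. The last assertion follows from (2.5). ■

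## 3 Proofs of Theorems

We prove the two inequalities in (1.1) separately. Fix $w\in\mathbb Z^E$. Call a component $K$ of $G_x$ *odd* if $w_x(K)\notin\mathbb Z$, and let $o(x)$ be the number of odd components. The sum in (1.1) then equals $w^Tx+o(x)/2$.

**Lemma 3.1** *If $x\in FSM(G,\prec)$ is half-integral, then every stable cover costs at least $w^Tx+o(x)/2$.*

**Proof.** Let $(y,z)$ be a stable cover. At $x$, every term on the right of (2.2) is nonnegative. We assign to each odd component its own term of value at least $1/2$.

Let $K$ be odd, and let $x_K$ agree with $x$ on $E(K)$ and vanish elsewhere. The linear part of (2.2) gives
$$w_x(K)=\sum_v y(v)x_K(\delta(v))-\sum_f z(f)x_K(\varphi(f))-\sum_e s(e)x_K(e).$$
The first sum is an integer. If some half edge $e$ of $K$ has $s(e)\ge1$, assign the term $s(e)x(e)$ to $K$.

Otherwise there is an edge $f=uv$ with $z(f)\ge1$ and $x_K(\varphi(f))\notin\mathbb Z$. This edge is not in $G_x$. Indeed, for an edge of $G_x$ we have $x(\varphi(f))=1$ by Lemmas 2.1(i) and 2.2(ii), and all this mass lies in one component.

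By Lemma 2.2(iii) we may assume $x(B(v,f))=1$, so $x_K(B(v,f))$ is an integer. Hence $u\in V(K)$ and $x(B(u,f))=1/2$. It follows that $f$ determines $K$ and that $x(\varphi(f))=3/2$. Assign the term $z(f)(x(\varphi(f))-1)$ to $K$. ■

For the reverse inequality, put
$$N=6\|w\|_1+m+1,\qquad b_{(u,e)}=2N-w(e),\qquad C=N|U|-w(F).$$
Summing over the rigid links gives $2\sum_{i\in U}q_i\equiv|U|$. With Lemma 2.4(i), this yields
$$\sum_{i\in U}b_iq_i\equiv w^Tx+C. \tag{3.1}$$

Let $\mu$ be the maximum size of a $b$-matching, and put $\rho=b(U)-\mu$. For a half-integral $t\in P$, call a node $i$ a *half node* if $t_i=1/2$. Let $L_t$ be the subgraph of $L$ induced by the half nodes, and let $k(t)$ be the number of its components $Y$ with $b(Y)$ odd.

**Lemma 3.2** *There is a half-integral $t\in P$ with $\rho=b^Tt+k(t)/2$.*

**Proof.** Take a minimizing $X$ in Theorem 2.5. Set $t=0$ on $X$, $t=1$ on the isolated nodes of $L-X$, and $t=1/2$ elsewhere. Then $t_i+t_j\le1$ for every link, and Theorem 2.5 gives the required equation. It remains to check the rigid links.

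If one of them is not tight, summing over all of them gives $2t(U)\le|U|-1/2$. At most $|U|/2\le m$ components of $L-X$ have two or more nodes, so
$$\rho\le N|U|-N/2+2\|w\|_1+m/2<N|U|-\|w\|_1 .$$
But $\mu\le b(U)/2$ gives $\rho\ge b(U)/2\ge N|U|-\|w\|_1$, a contradiction. ■

**Lemma 3.3** *If $t\in P$ is half-integral and $x$ is given by (2.4), then $k(t)\le o(x)$.*

**Proof.** Since $t_{(u,g)}=x(W(u,g))$, the half nodes are the incidences $(u,g)$ with $u$ fractional and $e_u^+\preceq_u g\prec_u e_u^-$.

(1) *For fractional $u$, all half nodes $(u,g)$ lie in one component $Y(u)$ of $L_t$.*

Let $(u,g)$ and $(u,g')$ be half nodes, where $g'=uv'$ immediately follows $g$ in $\delta(u)\cap F$. A rigid link joins $(u,g)$ to $(v',g')$, so the latter is a half node. A link of type (L1) joins it to $(u,g')$. This proves (1).

(2) *If $f=uv\in E(G_x)$ has fractional ends, then $Y(u)=Y(v)$.*

If $f\notin F$, then $f$ is interior, and its link joins half nodes at $u$ and $v$. If $f\in F$, Lemma 2.2(i) lets us assume $f\ne e_v^+$. Let $g$ immediately precede $f$ in $\delta(v)\cap F$. Then $(v,g)$ is a half node. It has a rigid link to $(u,f)$, which is therefore a half node too. This proves (2).

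For a component $Y$ of $L_t$, the set $V_Y=\{u:Y(u)=Y\}$ is thus the vertex set of a union of components of $G_x$. By (2.4), exactly one incidence of a half edge is a half node. For any other edge of $F$, either neither incidence is a half node, or both are and they are linked.

Hence $b(Y)$ has the same parity as the total weight of the half edges inside $V_Y$. If $b(Y)$ is odd, then $V_Y$ contains an odd component of $G_x$. The sets $V_Y$ are disjoint, so the lemma follows. ■

**Algorithm 3.4** (minimum-cost stable cover)

*Input:* a preference system $(G,\prec)$ and $w\in\mathbb Z^E$.

1. Compute $F$, $L$, $b$ and a maximum $b$-matching.
2. For each node $i$, add its deficiency in that $b$-matching to the value of one link at $i$. Call the resulting vector $\lambda$, and let $d_i\ge b_i$ be its total at $i$.
3. Use Lemma 2.4(ii) to derive the right side of
$$\rho-\sum_i b_iq_i=\sum_{ij}\lambda_{ij}(1-q_i-q_j)+\sum_i(d_i-b_i)q_i. \tag{3.2}$$
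4. Add the null function supplied by (3.1) to derive $\rho-C-w^Tx$. Output the corresponding $(y,z)$.

**Proof of Theorem 1.3.** The entries of $\lambda$ sum to $\mu+(b(U)-2\mu)=\rho$. So (3.2) holds, and the algorithm outputs a stable cover of cost $\rho-C$.

Let $t$ be as in Lemma 3.2, and let $x$ be given by (2.4). By (3.1) and Lemmas 3.3 and 3.1,
$$\tau(w)\le\rho-C=w^Tx+k(t)/2\le w^Tx+o(x)/2\le\tau(w). \tag{3.3}$$
Together with Lemma 3.1, this proves (1.1) and the optimality of the output.

Step 1 takes $O(m^2\log m)$ time. Steps 3 and 4 involve $O(m)$ functions, each given explicitly by $O(m)$ slack functions and terms of (2.3). We collect all null terms in $O(m^2)$ time and apply Lemma 2.3 once. Finally, $x$ is read off from a minimizing set $X$, which takes $O(m^3\log m)$ time to find. ■

To identify the largest gap, we show that only nonbipartite components matter.

**Lemma 3.5** *Let $x\in FSM(G,\prec)$ be half-integral.*

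- (i) *Let $K$ be a bipartite component of $G_x$ with fractional vertices. Its half edges split into two perfect matchings $M_1,M_2$ of $K$. Replacing $x$ on $E(K)$ by the incidence vector of either one gives a point of $FSM(G,\prec)$, and leaves the other components of $G_x$ unchanged.*
- (ii) *If there is no such component, then $x$ is a vertex of $FSM(G,\prec)$.*

**Proof.** (i) Let $Z_1,Z_2$ be the color classes of $K$, and put $M_j=\{e_v^+:v\in Z_j\}$. By Lemma 2.2(i), each half edge of $K$ lies in exactly one $M_j$, and $e_v^-\in M_{3-j}$ for $v\in Z_j$. So both sets are perfect matchings of $K$.

After the replacement by $M_j$, each edge of $K$ is dominated at its end in $Z_j$. The constraints of edges in other components are unaffected. An edge $f$ outside $G_x$ has an end $v$ with $x(B(v,f))=1$. This equation persists, because the degrees are unchanged and the support shrinks. The last assertion follows from the definition of $G_x$.

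(ii) This is a form of the vertex criterion of [1]. Suppose that $x\pm d\in FSM(G,\prec)$. Then $d$ is supported on the half edges, and $p(v):=d(e_v^+)=-d(e_v^-)$ for fractional $v$.

Every edge $uv$ of $G_x$ with fractional ends satisfies $p(u)+p(v)=0$. For a half edge, this follows from Lemma 2.2(i). For any other such edge, it follows from Lemma 2.2(ii), since the constraint of $uv$ is tight at $x$. So $p$ vanishes on each nonbipartite component, and $d=0$. ■

**Proof of Theorem 1.4.** (i) Let $x$ attain (1.1). In each bipartite component $K$ with fractional vertices, use the heavier matching of Lemma 3.5(i). Its weight is at least $\lceil w_x(K)\rceil$. The resulting point has weight at least $\tau(w)-\kappa/2$, so $\tau(w)-\tau^*(w)\le\kappa/2$.

Conversely, choose $x$ with $\kappa$ nonbipartite components. By Lemma 3.5 we may assume that $x$ is a vertex, so it is the unique maximizer of some $w_0\in\mathbb Z^E$. Pick one half edge in each nonbipartite component, and let $w_1$ be the incidence vector of these edges.

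For a large integer $\ell$, the point $x$ also maximizes $w=2\ell w_0+w_1$. All $\kappa$ of these components are odd for $w$. Lemma 3.1 gives $\tau(w)\ge\tau^*(w)+\kappa/2$.

(ii) Let $t$ be as in Lemma 3.2, and let $r\in P$ be the 0–1 vector of a maximum-weight stable matching. Define $t'$ as follows. On each component of $L_t$, it agrees with whichever of $t$ and $r$ has the larger $b$-weight there. Elsewhere, $t'=(t+r)/2$.

To see that $t'\in P$, only a link $ij$ with exactly one half node $i$ needs checking. Here $t_j=0$, so the link is not rigid and $t'_j=r_j/2$. As $t'_i\in\{1/2,r_i\}$, we get $t_i'+t_j'\le1$.

On a component $Y$ with $b(Y)$ odd, the $b$-weights of $t$ and $r$ differ by at least $1/2$. Hence, by (3.1) and (3.3),
$$2(\tau^*(w)+C)\ge2b^Tt'\ge b^Tt+k(t)/2+b^Tr=\tau(w)+\nu(w)+2C .$$

(iii) By (ii), it suffices to look for a stable matching of weight $\tau(w)$. By (3.1)–(3.3), these matchings correspond to the 0–1 vectors $r\in P$ such that $r_i+r_j=1$ whenever $\lambda_{ij}>0$, and $r_i=0$ whenever $d_i>b_i$. This is a 2-SAT instance of size $O(m)$, which can be solved in linear time after running Algorithm 3.4. ■

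We turn to Theorem 1.6, for which we use the following facts.

- In a perfect graph with nonnegative integral vertex weights $c$, the maximum weight of an independent set equals the minimum number of cliques, with repetition allowed, that cover each vertex $e$ at least $c(e)$ times (see [20]). Optimal solutions to both problems can be found in polynomial time [14].
- A graph is perfect if and only if it has no odd hole and no odd antihole [7]. This can be tested in polynomial time [6].

**Lemma 3.6** *If $\mathcal M\neq\emptyset$ and $\Gamma$ is perfect, then $\sigma(G,\prec)$ is TDI.*

**Proof.** Given $w\in\mathbb Z^E$, put $c(e)=w(e)+2N>0$ for $e\in E_s$. By Lemma 2.6, the maximum $c$-weight independent sets of $\Gamma$ are the maximum-weight stable matchings. Their $c$-weight is $\nu(w)+N|V^1|$. An optimal clique cover therefore expresses
$$\nu(w)+N|V^1|-\sum_{e\in E_s}c(e)x(e)$$
as a nonnegative integral combination of functions $1-x(Q)$ and $x(e)$.

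Add the null function $N\sum_{v\in V^1}(x(\delta(v))-1)$, which is derivable by Lemma 2.3. The result differs from $\nu(w)-w^Tx$ only by integral multiples of $x(e)$ with $e\notin E_s$. For these edges, both $x(e)$ and $-x(e)$ are slack functions of $\sigma(G,\prec)$. We thus obtain an integral dual solution of value $\nu(w)$. It is optimal, because stable matchings satisfy $\sigma(G,\prec)$. ■

The separating point in the next proof is modeled on Stanley's transfer map between chain polytopes and order polytopes [22].

**Lemma 3.7** *If $\mathcal M\neq\emptyset$ and $\Gamma$ is imperfect, then $SM(G,\prec)$ is not 2-level.*

**Proof.** Let $e_1,\dots,e_h$ induce an odd hole or odd antihole $\Delta$ in $\Gamma$, where $h\ge5$. We identify $e_i$ with $i$. If $\alpha$ and $\omega$ are the independence number and clique number of $\Delta$, then $h=\alpha\omega+1$.

(1) *There are nonempty halfspaces $H_1,\dots,H_h$ such that $H_i\cap H_j=\emptyset$ exactly when $ij\in E(\Delta)$.*

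Write $[e_i]=A_i\cap A_i'$ as in (2.5). If $ij\in E(\Delta)$, Lemma 2.6 shows that one of $A_i,A_i'$ is disjoint from one of $A_j,A_j'$. As $A_i\cup A_i'=\mathcal M$, exactly one of $A_i,A_i'$ misses $[e_j]$. Say that $j$ *selects* this one.

If two neighbors $j,l$ of $i$ select differently, then $[e_j]\cap[e_l]=\emptyset$, so they are adjacent. But the neighbors of $i$ induce a connected subgraph of the complement of $\Delta$. Hence they all select the same halfspace $H_i$.

For adjacent $i,j$, the disjoint pair found above must be $H_i,H_j$. For nonadjacent $i,j$, we have $H_i\cap H_j\supseteq[e_i]\cap[e_j]\ne\emptyset$. This proves (1).

(2) *Some stable matching $M_0$ lies in none of the $H_i$.*

Otherwise Lemma 2.6, applied to the complements, gives $H_i\cup H_j=\mathcal M$ for some $i,j$. Each neighbor $l$ of $i$ then has $H_l\subseteq H_j$, so it is adjacent to every neighbor of $j$. Thus the neighborhoods of $i$ and $j$ are disjoint and completely joined.

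In a hole, this would produce a 4-cycle. In an antihole with $h\ge7$, it is impossible because $2(h-3)>h$. The antihole with $h=5$ is a hole. So (2) holds.

Let $\mathcal H$ be the set of nonempty halfspaces not containing $M_0$, regarded as subsets of $\mathcal M$.

(3) *If $\mathcal U\subseteq\mathcal H$ is pairwise intersecting and closed under taking supersets in $\mathcal H$, then some stable matching lies in every member of $\mathcal U$ and in no other member of $\mathcal H$.*

Apply Lemma 2.6 to $\mathcal U$ together with the complements of the members of $\mathcal H-\mathcal U$. Any two of these complements share $M_0$. Each of them meets each member of $\mathcal U$, by the closure assumption. This proves (3).

For $H\in\mathcal H$, let $M_H$ be given by (3) for the family of all supersets of $H$ in $\mathcal H$. Applying (3) to the proper supersets gives a second matching, whose memberships in $\mathcal H$ differ from those of $M_H$ only at $H$. Hence the constant function $1$ and the indicators $1_H$ ($H\in\mathcal H$) are linearly independent functions on $\mathcal M$. Their span contains the indicator of every halfspace, and so, by (2.5), every $1_{[e]}$.

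For $H\in\mathcal H\cup\{\mathcal M\}$, define
$$\theta(H)=\frac1\omega\max\{|Q|:Q\text{ is a possibly empty clique of }\Delta\text{ with }H_i\subseteq H\text{ for all }i\in Q\}.$$
Note that $\theta(\mathcal M)=1$. Let $T$ be the linear functional on this span with $T(1_H)=\theta(H)$, and put $x^*(e)=T(1_{[e]})$. If $g$ is an affine function on $\mathbb R^E$ and $\hat g$ is its restriction to stable matchings, then
$$g(x^*)=T(\hat g).$$

Write $H_i=[S_i]$, where $S_i$ is a segment at a single vertex. By (1), the inequality $\sum_i x(S_i)\le\alpha$ is valid for $SM(G,\prec)$. However,
$$\sum_i x^*(S_i)=\sum_i\theta(H_i)\ge h/\omega>\alpha.$$
So $x^*\notin SM(G,\prec)$, and the following claim completes the proof.

(4) *If $\hat g$ takes values in $\{0,1\}$, then $g(x^*)\ge0$.*

Write $\hat g=c_{\mathcal M}+\sum_{H\in\mathcal S}c_H1_H$, where $\mathcal S\subseteq\mathcal H$ and $c_H\ne0$ for $H\in\mathcal S$. Suppose that $H,H'\in\mathcal S$ intersect and neither contains the other. Let $\mathcal U$ consist of the members of $\mathcal H$ properly containing $H$ or $H'$.

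Then (3) applies to $\mathcal U$ with neither, either or both of $H,H'$ added. So $\hat g$ takes the values $\gamma$, $\gamma+c_H$, $\gamma+c_{H'}$ and $\gamma+c_H+c_{H'}$ for some $\gamma$. At least three of these are distinct, a contradiction.

Thus $\mathcal S\cup\{\mathcal M\}$ is laminar, and we view it as a tree rooted at $\mathcal M$. For a member $H$, let $\gamma_H$ be the sum of $c_{H'}$ over the members $H'\supseteq H$. This equals $\hat g(M_H)$, or $\hat g(M_0)$ at the root, so $\gamma_H\ge0$. Now
$$g(x^*)=\sum_Hc_H\theta(H)=\sum_H\gamma_H\Big(\theta(H)-\sum_{H'\text{ a child of }H}\theta(H')\Big).$$
The children of $H$ are pairwise disjoint. By (1), the cliques attaining their $\theta$-values are disjoint and together form a clique. Every bracket is therefore nonnegative, which proves (4). ■

**Proof of Theorem 1.6.** Lemma 3.6 gives (i) ⇒ (ii). A TDI system with integral right side defines an integral polyhedron (Edmonds and Giles; see [20]), so (ii) ⇒ (iii). Every slack of $\sigma(G,\prec)$ at a stable matching is 0 or 1, so (iii) ⇒ (iv). Lemma 3.7 gives (iv) ⇒ (i).

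By Lemma 2.4(iii), deciding whether one or two prescribed edges lie in a stable matching is a 2-SAT problem. So $\Gamma$ can be constructed in polynomial time. The algorithmic claims now follow from [6], [14], Lemma 2.3 and the proof of Lemma 3.6. ■

We finish with a construction of the kind used by Feder [9] to encode vertex covers. Given a graph $J$, form $G^J$ by taking a 4-cycle $i_1i_2i_3i_4$ for each $i\in V(J)$, and an edge $i_1j_1$ for each $ij\in E(J)$. The preference lists are
$$i_1:\ i_2,\ (\text{its neighbors }j_1\text{ in any order}),\ i_4;\qquad i_2:\ i_3,i_1;\qquad i_3:\ i_4,i_2;\qquad i_4:\ i_1,i_3 .$$

Putting $1/2$ on all the 4-cycles gives a feasible point, so all degree constraints are equations by Lemma 2.1. They force
$$x(i_2i_3)=x(i_4i_1)=p_i,\qquad x(i_1i_2)=x(i_3i_4)=1-p_i,\qquad x(i_1j_1)=0$$
for some $p\in[0,1]^{V(J)}$. The stability constraints reduce to $p_i+p_j\le1$ for $ij\in E(J)$.

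**Proof of Corollary 1.5.** The first assertion follows from Theorem 1.4(i), since $\tau(w)$ is an integer. A half-integral point with two nonbipartite components certifies $\kappa\ge2$, so the problem is in coNP.

In $G^J$, the nonbipartite components of $G_x$ correspond to those of the subgraph of $J$ induced by $\{i:p_i=1/2\}$. Every induced subgraph arises in this way. So $\kappa\ge2$ if and only if $J$ has two vertex-disjoint odd cycles with no edge between them. Deciding this is NP-complete [13]. ■

The same construction justifies the comparisons made in Section 1. A bipartite reducible system has the conflict graph of a bipartite system, which is perfect by [19] and Theorem 1.6. The conflict graph of $G^J$ arises from $J$ by attaching a pendant vertex to each vertex, and then replacing every vertex by two nonadjacent twins. It is therefore perfect exactly when $J$ is. On the other hand, $G^J$ is not bipartite reducible when $J$ is nonbipartite, since any proper subgraph has a different set of stable matchings.

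The rotation poset of $G^J$ has one dual pair for each $i$, corresponding to $p_i=0$ and $p_i=1$. The rotation for $p_j=0$ precedes that for $p_i=1$ exactly when $ij\in E(J)$. So the crossing edges of [5] at a stable matching come from the edges $ij$ with $p_i=p_j=0$.

If $J$ consists of $k$ disjoint triangles, then $G^J$ has $12k$ vertices and crossing distance at least $k$, and its conflict graph is perfect. If $J$ is a 5-cycle, the crossing distance is constant and the conflict graph is imperfect.

Finally, take $J$ to be a single triangle, with weight 1 on the three edges $i_4i_1$ and 0 elsewhere. Then $\nu=1$, $\tau^*=3/2$ and $\tau=2$, so the inequality in Theorem 1.4(ii) is sharp.
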